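# A Sharp Taylor Framework for Monotone Attribution: Integrated Gradients Is Extremal and Is Determined by One Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. showed that Integrated Gradients (IG) divides each Taylor term among the features in proportion to their exponents. We strengthen this identity to an extremal theorem with a converse. Every complete and monotone attribution method has a Taylor reformulation. If the method is also linear and symmetric, its shares of a term with exponents $k_i\ge k_j\ge1$ satisfy $1\le w_i/w_j\le k_i/k_j$. Equality in the upper bound for a single term with $k_i>k_j$ forces the method to be IG, also on the ReLU networks for which IG is defined. Without linearity or symmetry, agreement with IG for one feature on the multiples of one cubic polynomial has the same consequence. With $n$ features, exactly $n$ Taylor terms are needed to identify IG among linear methods. We also find the exact worst-case distance from IG in terms of the third-order shares.

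## 1 Introduction

An attribution method divides the change in a model's output among its input features. Taylor expansion offers a way to compare such methods: one asks how each of them divides a monomial. The central result of Deng et al. (2021a, Theorem 5) answers this question for Integrated Gradients (Sundararajan, Taly, and Yan 2017). A term with exponent vector $k$ is divided with weights

$$w_i(k)=\frac{k_i}{k_1+\dots+k_n}.\tag{1}$$

Later work reformulated fourteen methods, including the Shapley value, which divides a term equally among its features (Deng et al. 2021b, 2023). Lundstrom and Razaviyayn (2023a,b) obtained a converse by prescribing (1) on *all* monomials and adding a continuity axiom. Three questions remain. **Scope**: *which other weights can a method have?* **Extremality**: *where does (1) lie among them?* **Identification**: *how much of (1) must be checked to conclude that a method is IG?*

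There are two challenges. First, the earlier reformulations start from a formula for the method, so they do not bound the weights of an unknown method. Second, an argument that sums a Taylor series does not reach models for which the series diverges or does not exist.

We address both by comparing partial derivatives, using the monotonicity axiom of Young (1985). The paper makes three contributions:

- We extend the reformulation to all complete monotone methods, and classify the proportional rules that can replace (1) (Theorems 1 and 2).
- As our main results, we prove that one cubic identifies IG, and that (1) is the equality case of an inequality obeyed by every linear method in this class. We also find the least number of terms that identify IG (Theorems 3–5).
- We give sharp bounds for methods that satisfy (1) only approximately (Theorems 4, 6 and 7).

## 2 A Taylor Framework for Monotone Attribution

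Fix a model $f$ with $n\ge2$ features, an input $x$ and a baseline $\tilde x$. Put $\Delta=\tilde x-x$ and

$$F(t)=f(x_1+t_1\Delta_1,\dots,x_n+t_n\Delta_n),\qquad t\in I=[0,1]^n.$$

As in Deng et al. (2021a), the scores divide $f(\tilde x)-f(x)=F(\mathbf 1)-F(\mathbf 0)$. Exchanging $x$ and $\tilde x$ gives the usual sign and the expansion at the baseline. In these coordinates,

$$\mathrm{IG}_i(F)=\int_0^1\partial_iF(s\mathbf 1)\,ds .$$

| Symbol | Description |
|---|---|
| $t^k$, $\lvert k\rvert$ | The monomial $\prod_i t_i^{k_i}$ and its order $\sum_i k_i$ |
| $S(k)$ | The support $\{i:k_i>0\}$ |
| $T_k$ | The Taylor term $\partial^kf(x)\Delta^k/k!$ |
| $A_i(F)$ | Score of feature $i$ under method $A$ |
| $w_i(k)$ | Share of $T_k$ given to feature $i$ |
| $e_i$, $\mathbf 1^\perp$ | Unit vector; the hyperplane $\{v:\sum_i v_i=0\}$ |

*Table 1: Notation.*

### 2.1 Models and Methods

A model $F$ is *regular* if it is Lipschitz on $I$ and is $C^1$ near $s\mathbf 1$ for almost every $s\in[0,1]$. This is our meaning of "IG is defined". All $C^1$ models are regular. Any ReLU network is regular for almost every pair $(x,\tilde x)$, since its kinks lie in finitely many hyperplanes. Throughout, $\mathcal F$ is any vector space of regular models that contains the polynomials.

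A map $A:\mathcal F\to\mathbb R^n$ with $A(0)=0$ is **admissible** if it has two properties.

- **Completeness:** $\sum_iA_i(F)=F(\mathbf 1)-F(\mathbf 0)$.
- **Monotonicity:** if $\partial_iF\le\partial_iG$ almost everywhere, then $A_i(F)\le A_i(G)$.

For a linear method, monotonicity says only that a feature in which the model is nondecreasing gets a nonnegative score. IG and the Shapley value are admissible. So are monotone path methods and their mixtures, extended from polynomials to $\mathcal F$ by Lemma 2 in the Appendix.

### 2.2 Weights and the Cubic Defect

The weights of a linear method are $w_i(k)=A_i(t^k)$ for $k\ne0$. The method is *symmetric* if permuting the entries of $k$ permutes the entries of $w(k)$ in the same way. For $i\ne j$, define the **cubic defect**

$$\delta_{ij}=\tfrac13A_i\big((t_i-t_j)^3\big)=\tfrac43-w_i(2e_i+e_j)-w_j(e_i+2e_j).\tag{2}$$

It lies in $[0,1/3]$ by Lemma 3, and it vanishes for IG. For a symmetric method we write $\delta$ for its common value.

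The following *hybrid methods* supply extremal examples. For $0\le u\le v\le1$, the method $H[u,v]$ integrates gradients along the diagonal over $[0,u]$ and $[v,1]$, and adds the Shapley value on the cube $[u,v]^n$. It is linear, symmetric and admissible, with $\delta=(v-u)^3/3$.

## 3 Revisiting the Allocation of Taylor Terms

All proofs are in Appendix A.

### 3.1 Unified Reformulations

**Admissible methods.** A Taylor reformulation requires neither a formula for the method nor linearity.

**Theorem 1.** *Let $A$ be admissible. Let $F\in\mathcal F$ satisfy $F(t)=F(\mathbf 0)+\sum_{k\ne0}T_kt^k$ on $I$, with $\sum|T_k|<\infty$. There are probability vectors $w(k)$ supported on $S(k)$ such that, for every $i$ and $K$,*

$$\Big|A_i(F)-\sum_{1\le|k|\le K}w_i(k)T_k\Big|\le\sum_{|k|>K,\ k_i>0}|T_k| .$$

*If $A$ is linear, one can take $w(k)=A(t^k)$, independently of $F$.*

Since $\mathrm{IG}_i(t^k)=k_i/|k|$, this contains Theorem 5 of Deng et al. (2021a), with an explicit remainder.

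**Proportional rules.** We next determine which functions of the exponents can replace the exponents in (1).

**Theorem 2.** *Let $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(a)>0$ for integers $a\ge2$. The weights*

$$w_i(k)=\frac{\varphi(k_i)}{\varphi(k_1)+\dots+\varphi(k_n)}$$

*belong to a linear admissible method for every $n$ if and only if there is a probability measure $\pi$ on $[0,1]$ with*

$$\varphi(a)=\int(1+u+\dots+u^{a-1})\,d\pi(u)\qquad(a\ge1).$$

The point mass at $1$ gives IG, and the point mass at $0$ gives the Shapley value.

### 3.2 Theoretical Analysis of Integrated Gradients

No result in this subsection assumes that a Taylor series converges.

**A converse from one cubic.** Put $q_i(t)=\frac13\sum_j(t_i-t_j)^3$. Rule (1) gives every feature the score zero on $q_i$.

**Theorem 3.** *Let $A$ be admissible, and not necessarily linear or symmetric. Then $A=\mathrm{IG}$ on $\mathcal F$ if and only if $A_1(\lambda q_1)=0$ for all $\lambda\in\mathbb R$.*

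For a linear method, the single equation $A_1(q_1)=0$ therefore fixes every score on every model in $\mathcal F$. Degree three is the least possible, because the Shapley value agrees with IG on all quadratic polynomials.

**Extremality.** The next theorem controls $w_i(k)/k_i$, the share per unit of exponent.

**Theorem 4.** *Let $A$ be linear and admissible.*

*(a) If $k$ and $k'$ have the same nonempty support $S$, then*

$$\sum_{i\in S}(k_i-k_i')\left(\frac{w_i(k)}{k_i}-\frac{w_i(k')}{k'_i}\right)\le0.\tag{3}$$

*Equality holds for all such pairs with $|k|=|k'|$ if and only if $A=\mathrm{IG}$.*

*(b) If $A$ is symmetric and $k_i\ge k_j\ge1$, then*

$$w_j(k)\le w_i(k)\le\frac{k_i}{k_j}\,w_j(k).$$

*Consequently, if $k_1\ge\dots\ge k_m$ are the positive entries of $k$, then*

$$\frac{\ell}{m}\le\sum_{i\le\ell}w_i(k)\le\sum_{i\le\ell}\frac{k_i}{|k|}\qquad(1\le\ell\le m).$$

*The Shapley value attains all the lower bounds, and IG attains all the upper bounds.*

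*(c) If $A$ is symmetric, $k_i>k_j\ge1$ and $K=|k|$, then*

$$c_k\,\delta^{K/3}\le\frac{w_j(k)}{k_j}-\frac{w_i(k)}{k_i}\le4K(k_i-k_j)\,\delta,$$

*where $c_k>0$ depends only on the positive entries of $k$. Both exponents of $\delta$ are optimal. In particular, if the middle expression vanishes for one such term, then $A=\mathrm{IG}$.*

**The terms that identify IG.** Call a set $\mathcal K$ of nonzero exponent vectors *determining* if IG is the only linear admissible method that satisfies (1) for all $k\in\mathcal K$ and all $i$. The competing methods need not be symmetric.

**Theorem 5.**

*(a) A set closed under permutations is determining if and only if it contains a vector with two different positive entries.*

*(b) A finite set of vectors with full support is determining if and only if the differences between its members of equal order span $\mathbf 1^\perp$.*

*(c) Every determining set spans $\mathbb R^n$. The least size of a determining set is exactly $n$.*

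**Approximate agreement.** The cubic defect limits all higher-order weights. For terms involving two features, the possible range can be found exactly.

**Theorem 6.** *Fix $r\in[0,1]$ and integers $a>b\ge1$, and put $s=1-r$. Over the symmetric linear admissible methods with $\delta=r^3/3$, the weight $w=w_1(ae_1+be_2)$ takes exactly the values*

$$\frac{a\,s^{a+b}}{a+b}+\frac{(1-s^a)(1+s^b)}2\ \le\ w\ \le\ \frac a{a+b}-\frac{a-b}{2(a+b)}\,r^{a+b}.$$

*The lower end is attained by $H[1-r,1]$ and the upper end by $H[0,r]$.*

The defect also limits the scores on non-polynomial models. Define $\omega:[0,\frac13]\to[0,\frac12]$ by

$$\omega\big(c^2-\tfrac23c^3\big)=c-\tfrac12c^2\qquad(0\le c\le1).$$

Thus $\omega(\delta)\sim\sqrt\delta$ as $\delta\to0$.

**Theorem 7.** *Let $A$ be linear and admissible, and fix $i$.*

*(a) Let $F\in\mathcal F$ be $C^1$, with $\partial_iF$ being $M_j$-Lipschitz in $t_j$ for each $j\ne i$. Then*

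$$|A_i(F)-\mathrm{IG}_i(F)|\le\sum_{j\ne i}M_j\,\omega(\delta_{ij}).$$

*For any prescribed $M_j\ge0$ and $\delta_{ij}\in[0,\frac13]$, $j\ne i$, some $A$ and $F$ give equality.*

*(b) Let $F\in\mathcal F$ be piecewise affine, with kinks in finitely many hyperplanes, none of which contains the diagonal. Then*

$$|A_i(F)-\mathrm{IG}_i(F)|\le C_F\Big(\sum_{j\ne i}\delta_{ij}\Big)^{1/3},$$

*with $C_F$ independent of $A$. The exponent $1/3$ is optimal, even for one ReLU neuron.*

### 3.3 A Refined Principle of Attribution

The second principle of Deng et al. (2021a) requires that a term be divided among its own features. It leaves the proportions free. Theorem 1 shows that completeness and monotonicity imply this principle. For symmetric linear methods, Theorem 4 adds a necessary condition on the proportions.

**Refined principle:** *A feature with a larger exponent should receive at least as much in total, and at most as much per unit of exponent.*

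A symmetric linear complete method that violates this condition gives a negative score to some feature of a model that is nondecreasing in that feature.

## 4 Examples

The following are exact calculations.

**Power rules.** Let $w_i(k)$ be proportional to $k_i^\alpha$ on $S(k)$. This rule is admissible exactly when $0\le\alpha\le1$. Necessity follows from Theorem 4(b). For $0<\alpha<1$, Theorem 2 applies because $a^\alpha$ is a constant multiple of $\int_0^\infty(1-e^{-av})v^{-1-\alpha}dv$.

The rule with $\alpha=2$ is complete and obeys the original second principle. Yet it gives feature 1 the score $1-3\cdot\frac45+3\cdot\frac15=-\frac45$ on $(t_1-t_2)^3$, which is increasing in $t_1$.

**Second-order agreement.** For $F=\frac12(t_1-t_2)|t_1-t_2|$, IG gives feature 1 the score $0$, and the Shapley value gives it $\frac12$. This is the largest discrepancy that Theorem 7(a) permits for this model. Agreement with (1) through order two therefore does not reduce the worst-case error, whereas agreement through order three removes it.

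**Nonlinear methods.** For $n=2$, give each feature the median of its IG score and its scores along the two edge paths. This method is admissible and agrees with IG on every multiple of every monomial. On $t_1^2t_2-t_1t_2$, however, it gives feature 1 the score $0$ instead of $\frac16$. So the cubic in Theorem 3 cannot be replaced by individual monomials.

## 5 Related Work

The closest works are the reformulations of Deng et al. (2021a,b, 2023) and the monomial characterization of Lundstrom and Razaviyayn (2023a,b). Theorem 3 uses monotonicity where that characterization uses continuity, and it replaces the infinite list of monomials by one cubic. Young (1985) characterized Aumann–Shapley prices, the cost-sharing form of IG, without additivity. His axiom is symmetric monotonicity, which compares different features on all models; see also Lundstrom and Razaviyayn (2023b). Theorem 3 assumes no comparison between features. Sun and Sundararajan (2011) proved that IG and the Shapley value coincide exactly on sums of multilinear and separable functions. Theorems 4 and 6 bound the freedom that remains outside that class.

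Several tools are borrowed. The measure representation in Lemma 2(a) goes back to Friedman and Moulin (1999); for its path form, see Friedman (2004) and Lundstrom, Huang, and Razaviyayn (2022). The quadratic majorant in Theorem 3 follows the idea of Korovkin (1953). The functions in Theorem 2 are Bernstein functions (Schilling, Song, and Vondraček 2012), and our construction is the operator form of a race between independent subordinators. Related ratios of Laplace exponents occur in Gnedin and Pitman (2005).

## 6 Conclusion and Future Work

Among symmetric linear admissible methods, IG favors high exponents the most and the Shapley value favors them the least. Within all admissible methods, one cubic identifies IG. These results concern methods that depend only on the input–output function, so they do not cover layer-wise rules such as DeepLIFT. We have not determined the best constant $c_k$ in Theorem 4(c) in general, or the analogue of Theorem 6 for terms with three or more features.

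## Appendix A: Proof of Theorems

**Lemma 1.** *Let $A$ be admissible, $F,G\in\mathcal F$ and $h\in C[0,1]$. If $\partial_iF\le\partial_iG+h(t_i)$ almost everywhere, then $A_i(F)\le A_i(G)+\int_0^1h$.*

*Proof.* Let $\psi$ be a univariate polynomial. By monotonicity, adding $\psi(t_i)$ to $G$ leaves the scores of all features $j\ne i$ unchanged. Completeness then gives $A_i(G+\psi(t_i))=A_i(G)+\int_0^1\psi'$. Choose $\psi$ with $h\le\psi'\le h+\varepsilon$, apply monotonicity, and let $\varepsilon\to0$. ∎

**Lemma 2.** *(a) For a linear admissible $A$, there are unique probability measures $\mu_i$ on $I$ with $A_i(F)=\int\partial_iF\,d\mu_i$ for $F\in\mathcal F\cap C^1(I)$. Under $\mu_i$, the coordinate $t_i$ is uniform. Moreover,*

$$\sum_i\int\partial_iG\,d\mu_i=G(\mathbf 1)-G(\mathbf 0)\qquad\text{for all }G\in C^1(I).\tag{4}$$

*(b) Every linear admissible method on the polynomials extends to one on $\mathcal F$.*

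*Proof.* Let $B_N$ be the tensor-product Bernstein approximation operator of degree $N$.

(a) By monotonicity, $\partial_iP\mapsto A_i(P)$ is a well-defined positive linear functional on all polynomials. By Lemma 1 it sends $h(t_i)$ to $\int_0^1h$. The Weierstrass and Riesz theorems give $\mu_i$, its uniqueness and its marginal. For $G\in C^1(I)$ we have $B_NG\to G$ in $C^1$, which gives (4). If also $G\in\mathcal F$, Lemma 1 with constant $h$ gives $A(B_NG)\to A(G)$.

(b) The operator $B_N$ preserves values at the vertices, monotonicity in each coordinate, and bounds on each partial derivative. Thus $A(B_NF)$ is bounded in $N$, and its Banach limit is a linear admissible method on $\mathcal F$. It extends $A$, because $B_NP\to P$ in $C^1$ for polynomials $P$. ∎

In particular, $t_i>0$ holds $\mu_i$-almost everywhere, and

$$w_i(k)=k_i\int\frac{t^k}{t_i}\,d\mu_i,\qquad\delta_{ij}=\int(t_i-t_j)^2\,d\mu_i.\tag{5}$$

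The weights determine all moments of $\mu_i$. Hence, for a symmetric method, permuting the coordinates permutes the measures $\mu_i$ accordingly.

**Lemma 3.** *For a linear admissible method and $i\neq j$, we have $0\le\delta_{ij}\le\frac13$ and $\int|t_i-t_j|\,d\mu_i\le\omega(\delta_{ij})$.*

*Proof.* Put $d=t_i-t_j$. Applying (4) to functions of $d$ shows that $d$ has the same law under $\mu_i$ and $\mu_j$. Let $\mathbb E$ denote expectation under $(\mu_i+\mu_j)/2$. Applying (4) to functions of $t_i+t_j$ shows that this sum is uniform on $[0,2]$ under that measure.

So $U=\min(t_i+t_j,\,2-t_i-t_j)$ is uniform on $[0,1]$. Since $|d|\le U$, we get $\delta_{ij}\le\frac13$.

The case $\delta_{ij}=0$ is immediate. Otherwise write $\delta_{ij}=c^2-\frac23c^3$ with $0<c\le1$, and put $W=\min(U,c)$. The function $y-y^2/(2c)$ is maximized over $[0,U]$ at $W$, so

$$|d|-\frac{d^2}{2c}\le W-\frac{W^2}{2c}.$$

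Now $\mathbb EW^2=\delta_{ij}=\mathbb Ed^2$. Therefore $\mathbb E|d|\le\mathbb EW=c-c^2/2$. ∎

### Proof of Theorem 1

List the nonzero vectors $k$ in nondecreasing order of $|k|$. Starting from the constant $F(\mathbf 0)$, whose scores are zero by monotonicity, add the terms $T_kt^k$ one at a time. If the current polynomial is $P$ and $T_k\ne0$, put

$$w(k)=\frac{A(P+T_kt^k)-A(P)}{T_k}.$$

If $T_k=0$, put $w(k)=A(t^k)$. Monotonicity shows that $w_i(k)\ge0$, and that $w_i(k)=0$ when $k_i=0$. Completeness gives $\sum_iw_i(k)=1$. For linear $A$, both definitions give $A(t^k)$.

By telescoping, the Taylor polynomial $P_K$ of order $K$ has scores $\sum_{1\le|k|\le K}w(k)T_k$. Let $L$ be a Lipschitz constant of $F-P_K$. In the interior of $I$ we have $|\partial_i(F-P_K)|\le h(t_i)$, where

$$h(s)=\min\Big\{L,\ \sum_{|k|>K,\ k_i>0}|T_k|\,k_is^{k_i-1}\Big\}.$$

This function is continuous, bounded and nondecreasing on $[0,1)$, so it extends continuously to $[0,1]$. Its integral is at most the stated remainder. Apply Lemma 1 in both directions. ∎

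### Proof of Theorem 2

*Necessity.* Take $n=N+1$ and $k=(a,1,\dots,1)$ with $a\ge0$. Let $\sigma_N$ be the image of the measure $Nt_3\cdots t_n\,d\mu_2$ under $t\mapsto t_1$. By (5),

$$\int u^a\,d\sigma_N(u)=Nw_2(k)=\frac N{\varphi(a)+N}.$$

The case $a=0$ shows that $\sigma_N$ has mass one. The positive measure $d\pi_N=N(1-u)\,d\sigma_N$ therefore satisfies

$$\int(1+u+\dots+u^{a-1})\,d\pi_N=\frac{N\varphi(a)}{\varphi(a)+N}\qquad(a\ge1).$$

Its mass is $N/(N+1)$. Any weak subsequential limit is the required $\pi$.

*Sufficiency.* Define $A$ linearly on polynomials by the given weights, with $A(1)=0$. It is complete. By Lemma 2(b), it remains to prove monotonicity on polynomials.

First suppose that $\pi$ is supported in $[0,1-\varepsilon]$. Put $\Lambda=\int d\pi(u)/(1-u)$ and

$$(J_iP)(t)=\int P(t_1,\dots,ut_i,\dots,t_n)\,\frac{d\pi(u)}{1-u},\qquad D_i=\Lambda-J_i.$$

Then $D_it^k=\varphi(k_i)t^k$. Checking on monomials gives

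$$A_i(P)=\int_0^\infty\big(e^{-\tau D_1}\cdots e^{-\tau D_n}D_iP\big)(\mathbf 1)\,d\tau .$$

If $\partial_iP\ge0$ on $I$, then $D_iP\ge0$ on $I$. Each operator $e^{-\tau D_j}=e^{-\tau\Lambda}\sum_{l\ge0}\tau^lJ_j^l/l!$ preserves nonnegativity on $I$. Hence $A_i(P)\ge0$.

For general $\pi$, apply this to its image under $u\mapsto(1-\varepsilon)u$. Each weight converges as $\varepsilon\to0$, and $P$ has finitely many terms, so the inequality persists. ∎

### Proof of Theorem 3

The gradient of $q_1$ vanishes on the diagonal, so IG satisfies the condition. We prove the converse in two steps.

*Step 1. If $A_i(\lambda q_i)=0$ for all $\lambda$, then $A_i=\mathrm{IG}_i$.*

Let $F\in\mathcal F$ have Lipschitz constant $L>0$. For $N>0$, put

$$h_N(s)=\operatorname*{ess\,sup}_{t\in I}\ \big[\partial_iF(t)-N\|t-s\mathbf 1\|^2\big].$$

This function is Lipschitz in $s$, and $|h_N|\le L$. If $F$ is $C^1$ near $s\mathbf 1$, then $h_N(s)\to\partial_iF(s\mathbf 1)$ as $N\to\infty$. Dominated convergence gives $\int_0^1h_N\to\mathrm{IG}_i(F)$.

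For almost every $t$, the inequality $\partial_iF(t)\le h_N(s)+N\|t-s\mathbf 1\|^2$ holds for all rational $s\in[0,1]$, and hence for all $s\in[0,1]$. Take $s=t_i$ and note that $\|t-t_i\mathbf 1\|^2=\partial_iq_i(t)$. Lemma 1 gives, for every admissible $A$,

$$A_i(F)\le A_i(Nq_i)+\int_0^1h_N.\tag{6}$$

Under the hypothesis of this step, letting $N\to\infty$ yields $A_i(F)\le\mathrm{IG}_i(F)$. The method $F\mapsto-A(-F)$ is admissible and satisfies the same hypothesis. This gives the reverse inequality.

*Step 2. The hypothesis for feature 1 implies it for every feature.*

Put $y_j=t_j-t_1$ for $j\ge2$, let $\eta=\sum_{j\ge2}y_j$, and define

$$p=\eta\|y\|^2+\tfrac13\Big(\eta^3+\sum_{j\ge2}y_j^3\Big).$$

For $j\ge2$,

$$\partial_jp=\|y\|^2+(y_j+\eta)^2\ge\|y\|^2.$$

Both $p$ and its gradient vanish on the diagonal, so Step 1 gives $A_1(\lambda p)=0$. By completeness, the other scores of $\lambda p$ sum to zero. By monotonicity, they are all nonnegative if $\lambda\ge0$ and all nonpositive if $\lambda\le0$. Hence they all vanish.

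For $j\ge2$ we have $0\le\partial_jq_j\le(2n+2)\|y\|^2\le(2n+2)\,\partial_jp$. Thus $A_j(\lambda q_j)$ lies between $A_j(0)=0$ and $A_j((2n+2)\lambda p)=0$. Step 1 now applies to every feature. ∎

### Proof of Theorem 4

**(a)** Put $X=t^{k/2}$, $Y=t^{k'/2}$ and $G=2(X-Y)^2$. Because the supports agree, every nonzero exponent in

$$G=2t^k+2t^{k'}-4t^{(k+k')/2}$$

is at least one. So $G\in C^1(I)$, and $G(\mathbf 0)=G(\mathbf 1)=0$. Differentiating gives

$$t_i\partial_iG=2(X-Y)(k_iX-k'_iY)=(k_i-k'_i)(X^2-Y^2)+(k_i+k'_i)(X-Y)^2.$$

Divide by $t_i$, integrate against $\mu_i$, and sum over $i\in S$. By (4) and (5),

$$\sum_{i\in S}(k_i-k_i')\left(\frac{w_i(k)}{k_i}-\frac{w_i(k')}{k'_i}\right)=-\sum_{i\in S}(k_i+k'_i)\int\frac{(X-Y)^2}{t_i}\,d\mu_i.\tag{7}$$

This proves (3). IG gives equality when $|k|=|k'|$, since $w_i(k)/k_i=1/|k|$. The converse follows by applying the next claim to the pairs $(\mathbf 1+e_1,\mathbf 1+e_j)$.

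*Claim. If equality holds in (3) for a family of full-support pairs whose differences span $\mathbf 1^\perp$, then $A=\mathrm{IG}$.*

By (7), $\mu_i$-almost every $t\in(0,1]^n$ satisfies $(k-k')\cdot\log t=0$ for all these pairs. Such a point lies on the diagonal $\mathcal D$. Apply (4) to $\prod_jt_j^2$, whose gradient vanishes on $I\setminus(0,1]^n$:

$$1=\sum_i\int_{\mathcal D}2t_i^{2n-1}\,d\mu_i\le\sum_i\int_I2t_i^{2n-1}\,d\mu_i=1.$$

Since $t_i>0$ holds $\mu_i$-almost everywhere, each $\mu_i$ is concentrated on $\mathcal D$. Thus $A_1(q_1)=0$, and Theorem 3 proves the claim.

**(b)** Relabel so that $(i,j)=(1,2)$, and write $(k_1,k_2)=(a,b)$. The case $a=b$ follows from symmetry, so assume $e:=a-b\ge1$. Let $k'$ be $k$ with its first two entries exchanged, and put $g=w_2(k)/b-w_1(k)/a$. By symmetry, (7) becomes

$$2eg=\sum_{l\in S}(k_l+k'_l)\int\frac{(X-Y)^2}{t_l}\,d\mu_l\ge0.\tag{8}$$

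This is the upper bound.

By (5), each $w_l$ is nonincreasing in the exponents of the other features. Since the weights sum to one, $w_1$ is nondecreasing in its own exponent. With the remaining exponents held fixed,

$$w_1(a,b)\ge w_1(b,b)\ge w_1(b,a)=w_2(a,b).$$

This is the lower bound.

When the positive exponents are sorted decreasingly, $w_l$ is therefore nonincreasing in $l$, and $w_l/k_l$ is nondecreasing in $l$. The first fact gives $\sum_{l\le\ell}w_l\ge\ell/m$. The second gives $\sum_{l\le\ell}w_l\big/\sum_{l\le\ell}k_l\le1/|k|$.

**(c)** Keep the notation of (b), and put $M=\max(t_1,t_2)$. For $u\in[0,1]$ we have $(1-u)/2\le1-u^{e/2}\le e(1-u)$. Taking $u=\min(t_1,t_2)/M$ shows that, for $l\in S$ and $M,t_l>0$,

$$\tfrac14\Theta_l\,(t_1-t_2)^2\le\frac{(X-Y)^2}{t_l}\le e^2\,\Theta_l\,(t_1-t_2)^2,\qquad
\Theta_l=\frac{(t_1t_2)^bM^{e-2}}{t_l}\prod_{j\ge3}t_j^{k_j}.\tag{9}$$

If $M=0$, then $X=Y=0$.

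*Upper bound.* We have $\Theta_l\le\min(t_1,t_2)\prod_{j\ge3}t_j^{k_j}/t_l\le1$. Also $(t_1-t_2)^2\le2(t_1-t_l)^2+2(t_2-t_l)^2$, so $\int(t_1-t_2)^2d\mu_l\le4\delta$. Now (8) gives $2eg\le2K\cdot e^2\cdot4\delta$, as required.

*Lower bound.* Below, $C$ denotes constants that depend only on the positive entries of $k$. Put

$$m=|S|,\qquad\mu=\sum_{l\in S}\mu_l,\qquad\rho=\sum_{l\in S}t_l,\qquad V=\sum_{j,l\in S,\ j<l}(t_j-t_l)^2.$$

Then $V\le m\rho^2$. Applying (4) to functions of $\rho$ shows that the image of $\mu$ under $\rho$ is Lebesgue measure on $[0,m]$.

Let $\kappa=1/(8m^2)$ and $\Gamma=\{\rho>0,\ V\le2\kappa\rho^2\}$. On $\Gamma$, each $l\in S$ satisfies $|t_l-\rho/m|\le\sqrt V\le\rho/(2m)$, so $\rho/(2m)\le t_l\le\rho$. Since $\Theta_l$ is homogeneous of degree $K-3$, we have $\rho^{K-3}\le C\Theta_l$ on $\Gamma$. The objects $\mu$, $\rho$ and $\Gamma$ are invariant under permutations of $S$. Hence (8) and (9) give

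$$\int_\Gamma\rho^{K-3}V\,d\mu\le Cg.\tag{10}$$

We next control the mass outside $\Gamma$. Choose a smooth function $\chi$ equal to $0$ on $(-\infty,\kappa]$ and to $1$ on $[2\kappa,\infty)$. Put $\Psi=\rho^3\chi(V/\rho^2)$, with $\Psi=0$ where $\rho=0$. By homogeneity, $|\nabla\Psi|\le C\rho^2$. So $\Psi\in C^1(I)$, and $\Psi(\mathbf 0)=\Psi(\mathbf 1)=0$.

Outside $\Gamma$ we have $\partial_l\Psi=3\rho^2$ for $l\in S$. On $\Gamma$ we have $|\partial_l\Psi|\le CV$, because the gradient vanishes where $V<\kappa\rho^2$. Thus (4) gives $3\int_{I\setminus\Gamma}\rho^2d\mu\le C\int_\Gamma V\,d\mu$, and therefore

$$\delta\le\int_IV\,d\mu\le C\int_\Gamma V\,d\mu.$$

Split the last integral at $\rho=r>0$. Using $V\le m\rho^2$ on the lower part, and (10) with $K\ge3$ on the upper part, we get

$$\delta\le C\big(r^3+r^{3-K}g\big).$$

Take $r=g^{1/K}$, or let $r\to0$ if $g=0$. This gives $\delta\le Cg^{3/K}$. If $g=0$, then $A_1(q_1)=(n-1)\delta=0$, so $A=\mathrm{IG}$ by Theorem 3.

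*Optimality.* The Shapley value has $g=g_0:=(1/b-1/a)/m>0$. The method $H[0,r]$ has $\delta=r^3/3$ and $g=r^Kg_0$, so the exponent $K/3$ cannot be lowered. Mixing IG with a proportion $\varepsilon$ of the Shapley value gives $\delta=\varepsilon/3$ and $g=\varepsilon g_0$, so the exponent $1$ cannot be raised. ∎

### Proof of Theorem 5

**(a)** If every member of $\mathcal K$ has equal positive entries, the Shapley value satisfies (1) on $\mathcal K$, so $\mathcal K$ is not determining.

Otherwise, let $A$ satisfy (1) on $\mathcal K$. Restrict $A$ to polynomials and average it over all relabelings of the features. The result is symmetric, linear and admissible, and it still satisfies (1) on $\mathcal K$. Its defect is the mean of the nonnegative numbers $\delta_{ij}$, and it vanishes by Theorem 4(c). Hence $A_1(q_1)=\sum_{j\ge2}\delta_{1j}=0$, and Theorem 3 applies.

**(b)** Two members of equal order that satisfy (1) give equality in (3). Sufficiency therefore follows from the claim in the proof of Theorem 4.

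Suppose the differences do not span $\mathbf 1^\perp$. Choose a nonzero $v\in\mathbf 1^\perp$ orthogonal to them. For $k\in\mathcal K$, the number $k\cdot v=\beta_K$ then depends only on $K=|k|$.

For $z\in C_c^\infty(0,1)$ with small $C^1$ norm, $t_j(s)=se^{v_jz(s)}$ is an increasing path from $\mathbf 0$ to $\mathbf 1$. On $\mathcal K$, its path method has weights $w_i(k)=k_i(U_K+v_iV_K)$, where

$$U_K=\int_0^1s^{K-1}e^{\beta_Kz}\,ds,\qquad V_K=\int_0^1s^Ke^{\beta_Kz}z'\,ds.$$

Completeness reads $KU_K+\beta_KV_K=1$. So (1) holds on $\mathcal K$ whenever all the $V_K$ vanish.

Suppose $d$ different orders occur in $\mathcal K$. At $z=0$ each $V_K$ vanishes, and its derivative is the functional $z\mapsto-K\int_0^1s^{K-1}z\,ds$. These $d$ functionals are linearly independent. Choose a $(d+1)$-dimensional subspace on which they remain independent. The implicit function theorem gives arbitrarily small $z\ne0$ in that subspace with all $V_K=0$.

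The resulting method has $\delta_{ij}>0$ whenever $v_i\ne v_j$, so it is not IG. Lemma 2(b) extends it to $\mathcal F$.

**(c)** The empty set is not determining. Suppose $\mathcal K$ is nonempty and does not span $\mathbb R^n$. Choose $v\ne0$ orthogonal to $\mathcal K$, with $\|v\|_\infty\le1$. It is not a multiple of $\mathbf 1$, because $k\cdot\mathbf 1>0$.

On $\mathcal K$, the two paths $t_j=s^{2\pm v_j}$ have weights $k_i(2\pm v_i)/(2|k|)$. Their average satisfies (1) on $\mathcal K$ and has $\delta_{ij}>0$ whenever $v_i\ne v_j$. So $\mathcal K$ is not determining.

Thus at least $n$ terms are needed. By (b), the $n$ vectors $\mathbf 1+e_1,\dots,\mathbf 1+e_n$ suffice. ∎

### Proof of Theorem 6

Write $w(a,b)=w_1(ae_1+be_2)$. Disintegrate $\mu_1$ over its uniform coordinate $t_1$, and put

$$Q(u,v)=\mu_1(t_2>v\mid t_1=u).$$

This function is nonincreasing in $v$. For all $a,b\ge1$,

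$$w(a,b)=ab\iint_{[0,1]^2}u^{a-1}v^{b-1}Q(u,v)\,du\,dv .$$

Symmetry and completeness give $w(a,b)+w(b,a)=1$. So all moments of $Q(u,v)+Q(v,u)-1$ vanish. Therefore $Q$ agrees almost everywhere with $\tilde Q(u,v)=1-Q(v,u)$, which is nondecreasing in $u$.

For almost every pair $u<v$, and almost every $(u',v')\in(u,v)^2$,

$$Q(u,v)\le Q(u,v')=\tilde Q(u,v')\le\tilde Q(u',v').$$

The mean of $\tilde Q$ over the square $(u,v)^2$ is $\frac12$. Hence $0\le Q\le\frac12$ almost everywhere on $\{u<v\}$.

For IG, the function $Q$ is the indicator of $\{v<u\}$. Subtract the two formulas for the weights, and reflect $\{v<u\}$ onto $\{u<v\}$. This gives

$$\frac a{a+b}-w(a,b)=\int QZ\,d\nu,\tag{11}$$

where $d\nu=(v-u)\,du\,dv$ on $\{0<u<v<1\}$ and

$$Z(u,v)=ab\,(uv)^{b-1}\sum_{l=0}^{a-b-1}u^lv^{a-b-1-l}.$$

The function $Z$ is nondecreasing in both variables. For $(a,b)=(2,1)$ we have $Z=2$, so (2) gives

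$$\int Q\,d\nu=\frac\delta4=\frac{r^3}{12}=\tfrac12\,\nu(v\le r)=\tfrac12\,\nu(u\ge1-r).\tag{12}$$

Take conditional expectations under the normalization of $\nu$. Given $v$, both $\tilde Q$ and $Z$ are nondecreasing in $u$. Chebyshev's integral inequality gives $\mathbb E[QZ\mid v]\ge\mathbb E[Q\mid v]\,\zeta(v)$, where $\zeta(v)=\mathbb E[Z\mid v]$. Conditionally, $u=v\xi$ with $\xi$ of density $2(1-\xi)$ on $[0,1]$, so $\zeta$ is nondecreasing. Hence

$$\big(\mathbb E[Q\mid v]-\tfrac12\mathbb 1_{v\le r}\big)\big(\zeta(v)-\zeta(r)\big)\ge0.$$

Integrating and using (12) gives $\int QZ\,d\nu\ge\frac12\int_{v\le r}Z\,d\nu$.

Given $u$, the function $Q$ is nonincreasing in $v$ and $Z$ is nondecreasing in $v$. So $\mathbb E[QZ\mid u]\le\mathbb E[Q\mid u]\,\tilde\zeta(u)$, where $\tilde\zeta(u)=\mathbb E[Z\mid u]$. Conditionally, $v=u+(1-u)\xi$ with $\xi$ of density $2\xi$, so $\tilde\zeta$ is nondecreasing. Hence

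$$\big(\mathbb E[Q\mid u]-\tfrac12\mathbb 1_{u\ge1-r}\big)\big(\tilde\zeta(u)-\tilde\zeta(1-r)\big)\le0.$$

Integrating gives $\int QZ\,d\nu\le\frac12\int_{u\ge1-r}Z\,d\nu$.

On $\{u<v\}$, the methods $H[0,r]$ and $H[1-r,1]$ have $Q=\frac12\mathbb 1_{v\le r}$ and $Q=\frac12\mathbb 1_{u\ge1-r}$ almost everywhere, respectively. By (11), they maximize and minimize $w(a,b)$. From their definitions, their weights are

$$\frac{r^{a+b}}2+\frac{a\,(1-r^{a+b})}{a+b}\qquad\text{and}\qquad\frac{a\,s^{a+b}}{a+b}+\frac{(1-s^a)(1+s^b)}2.$$

These are the stated endpoints. Mixtures of the two methods have the same defect and give every intermediate value. ∎

### Proof of Theorem 7

**(a)** Since $t_i$ is uniform under $\mu_i$,

$$A_i(F)-\mathrm{IG}_i(F)=\int\big[\partial_iF(t)-\partial_iF(t_i\mathbf 1)\big]\,d\mu_i.$$

The integrand is at most $\sum_{j\ne i}M_j|t_j-t_i|$ in absolute value. Lemma 3 gives the bound.

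For equality, write $\delta_{ij}=c_j^2-\frac23c_j^3$ with $c_j\in[0,1]$. Take the path that first raises each $t_j$, $j\ne i$, to $c_j$, and then raises $t_i$ while keeping $t_j=\min(t_i+c_j,1)$. Under its measure $\mu_i$, we have $t_j-t_i=\min(c_j,1-t_i)$. This variable has second moment $\delta_{ij}$ and mean $\omega(\delta_{ij})$. The model $F=t_i\sum_{j\ne i}M_jt_j$ gives equality.

**(b)** Let $d(s)$ be the distance from $s\mathbf 1$ to the union of the hyperplanes. None of them contains the diagonal. So there is a constant $C$ such that $\{s\in[0,1]:d(s)\le\eta\}$ has length at most $C\eta$ for all $\eta>0$.

Take $h_N$ and $L$ from the proof of Theorem 3. If $Nd(s)^2\ge2L$, then $h_N(s)=\partial_iF(s\mathbf 1)$. Elsewhere the two differ by at most $2L$, for almost every $s$. Put $\delta_i=A_i(q_i)=\sum_{j\ne i}\delta_{ij}$. By (6),

$$A_i(F)-\mathrm{IG}_i(F)\le N\delta_i+2LC\sqrt{2L/N}.$$

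Take $N=\delta_i^{-2/3}$, or let $N\to\infty$ if $\delta_i=0$. The same argument for $-F$ bounds the difference from below.

For optimality, take $F=\max(2t_1-t_2,0)$ and $A=H[0,r]$. On $[0,r]^n$, the Shapley value gives feature 1 the score $3r/2$, while IG gives it $2r$. The error is therefore $r/2$, and $\delta_1=(n-1)r^3/3$. Letting $r\to0$ rules out every exponent larger than $1/3$. ∎
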